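# Iteration bounds for stochastic dual dynamic programming with saddle-cuts, and the cost of the Lipschitz parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Downward, Dowson and Baucke proved that SDDP with saddle-cuts converges almost surely on multistage linear programs with stagewise-dependent costs, provided that a parameter $\nu$ exceeds a Lipschitz constant of the cost-to-go functions. We bound the expected number of iterations of their algorithm whose optimality gap exceeds $\varepsilon$. Consider $T$ stages, $n$ physical states and $m$ objective-states, with bounded, normalized data. Suppose that scenarios are sampled from their true law, that a conditioning constant is bounded, and that the initial error is $O(\nu)$. If $d=n+m\ge4$, and $m=2$ or $m\ge 4$, then for $T\ge4$, $\nu\ge2$ and small $\varepsilon$ the worst-case number is of exact order
$$T^{1+d/2}\left(\varepsilon^{-d/2}+\nu^{(m-1)/2}\varepsilon^{-(d-1)/2}\right)+T^{1+m/2}\,\nu/\varepsilon .$$
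In this setting, overestimating the Lipschitz constant leaves the worst-case order unchanged precisely when $\nu=O(\varepsilon^{-1/(m-1)})$. We also give upper and lower bounds in the remaining dimensions.

*Keywords:* stochastic programming, SDDP, saddle function, iteration complexity, Lipschitz constant

## 1. Introduction

This paper concerns multistage stochastic linear programs whose cost coefficients follow an auto-regressive process, as in the scheduling of reservoirs against a spot price. Stochastic dual dynamic programming (SDDP) [1] approximates convex cost-to-go functions by cutting planes, and converges almost surely in finitely many iterations [2]. When the price is carried as a state, however, the cost-to-go is convex in the physical state and concave in the price.

Downward, Dowson and Baucke [3] treat such problems with the saddle-cuts of Baucke et al. [4], which interpolate between cutting planes computed at different prices. Saddle functions also arise from belief states [5]. The main theorem of [3] is almost sure finite convergence, without a rate. It requires an upper estimate $\nu$ of a Lipschitz constant. The experiments in [3] show that a small $\nu$ gives wrong answers and that a large $\nu$ slows the method, but the size of this slowdown is not analyzed.

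The complexity of SDDP-type methods has been studied by Lan [6], Zhang and Sun [7], and Forcier and Leclère [8]. In state dimension $d$, their bounds grow at least like $\varepsilon^{-d}$, and for random sampling they are exponential in the horizon $T$. Zhang and Sun also give a lower bound of order $(T/\varepsilon)^{d/2-1}$ for convex problems. Barros and Guigues [9] obtain dimension-free bounds for a different algorithm under strong convexity. The closest result to ours is that of Leclère [10], whose bound is polynomial in $T$ and covers random sampling with general Lipschitz cuts. Applied to saddle-cuts in the setting of the abstract, his Theorem 3.5 bounds the expected number of iterations with gap above $\varepsilon$ by $O((\nu T/\varepsilon)^{d+1})$.

We replace this by the bound displayed in the abstract, and show that, in the dimensions stated there, none of its three terms can be improved. The algorithm of [3] is not modified. Our upper bound holds in every dimension, for bounded problems, and implies almost sure finite convergence. For $d\ge4$ it also shows that the algorithm can attain its best worst-case order, as $\varepsilon\to0$, without knowledge of a Lipschitz constant.

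The exponent $d/2$ is familiar from the approximation of convex bodies [11; 12], but the packing argument behind it fails for saddle-cuts, because a saddle-cut records no slope in the price. We show that a packing argument can be restored at points where an *earlier* approximation was already accurate, and that the forward pass visits such points on average. Our lower bounds for $\nu$ come from another feature of saddle-cuts: interpolation creates curvature that the true cost-to-go does not have, and the backward pass carries this curvature from stage to stage.

Section 2 states the problem. Section 3 bounds the number of deep saddle-cuts for a single saddle function. Section 4 recalls the algorithm and proves the upper bound. Section 5 constructs worst-case examples and draws consequences for the choice of $\nu$, and Section 6 concludes.

## 2. Formulation

In stage $t\in\{1,\dots,T\}$ a noise outcome $\omega_t$ is observed, and the objective-state moves to
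$$y_t=B_t^{\omega_t}y_{t-1}+b_t^{\omega_t}\in\mathbb R^m .$$
We then choose a physical state $x_t\in\mathbb R^n$ and a control $u_t$ such that $(x_{t-1},x_t,u_t)$ lies in a polyhedron $\mathcal P_t^{\omega_t}$, and pay $(c_t+Q_t^\top y_t)^\top u_t$. The initial state $(x_0,y_0)$ is given. The problem **SP** is to minimize the expected total cost $J(\pi)$ over non-anticipative policies $\pi$, and its optimal value is $v^*$.

The formulation in [3] has $u_t=x_t$ and $c_t=0$. We keep the controls separate, as in the example of that paper, since their dimension plays no role. Throughout, $n\ge0$, $m\ge1$ and $d=n+m$. The symbols $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Lipschitz constants refer to $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm.

We assume the following properties.

1. The noise outcomes of different stages are independent, and each takes finitely many values.
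2. There are compact convex sets $\mathcal X_t\subseteq[-1,1]^n$ and $\mathcal Y_t\subseteq[-1,1]^m$ with $(x_0,y_0)\in\mathcal X_0\times\mathcal Y_0$ and $0\in\mathcal Y_t$. From every state in $\mathcal X_{t-1}\times\mathcal Y_{t-1}$ and for every outcome, the set of feasible decisions is nonempty and bounded, and $(x_t,y_t)\in\mathcal X_t\times\mathcal Y_t$.

Define the Bellman operators
$$(\mathcal B_{t-1}F)(x_{t-1},y_{t-1})=\mathbb E\Big[\min_{(x_{t-1},x_t,u_t)\in\mathcal P_t^{\omega_t}}(c_t+Q_t^\top y_t)^\top u_t+F(x_t,y_t)\Big].$$
The expected cost-to-go at the end of stage $t$ is $S_t$, where $S_T=0$ and $S_t=\mathcal B_tS_{t+1}$. It is convex in $x$ and concave in $y$, as in [3, Lemma 1]. Indeed, it is the value of a linear program with $x$ in the right-hand side and $y$ in the objective.

Two constants describe the stability of the objective process. Let $q$ bound $\|Q_tu_t\|_\infty$ over all feasible controls, and set
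$$\rho=\max_{s\le t}\mathbb E\|B_t\cdots B_{s+1}\|_1,\qquad \bar L=q\max_s\sum_{t>s}\mathbb E\|B_t\cdots B_{s+1}\|_1 .$$
Here the empty product is the identity, so $\rho\ge1$. For a fixed stable auto-regressive process and fixed $q$, both constants are bounded independently of $T$.

## 3. Counting saddle-cuts

Let $\mathcal X\subseteq[-1,1]^n$ and $\mathcal Y\subseteq[-1,1]^m$ be compact and convex, with $0\in\mathcal Y$. Let $S$ be a function on $\mathcal X\times\mathcal Y$ that is concave and $L$-Lipschitz in $y$, where $L\le\min\{1,\nu\}$, and let $\sigma\le S$.

A *cut* at a trial point $(x_k,y_k)\in\mathcal X\times\mathcal Y$ is an affine function
$$\ell_k(x)=\theta_k+\beta_k^\top(x-x_k),\qquad\|\beta_k\|_\infty\le1,\qquad \ell_k\le S(\cdot,y_k)\text{ on }\mathcal X.$$
Following [3; 4], the first $k$ cuts define the approximation
$$R^k(x,y)=\min_{\mu,\varphi}\left\{y^\top\mu+\varphi:\ \|\mu\|_\infty\le\nu,\ \ \varphi\ge\sigma,\ \ y_j^\top\mu+\varphi\ge\ell_j(x)\ \ (j\le k)\right\}.\tag{1}$$
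This function is nondecreasing in $k$, convex and $1$-Lipschitz in $x$, and concave and $\nu$-Lipschitz in $y$. It satisfies $R^0(x,y)=\sigma-\nu\|y\|_1$, and $R^k(x,y_j)\ge\ell_j(x)$ for $j\le k$. The constraint $\varphi\ge\sigma$ acts as a cut at $y=0$, which is why we require $0\in\mathcal Y$.

Our first lemma is essentially Theorem 1 of [3].

**Lemma 1.** *Fix $x$. If $F$ is concave and $\nu$-Lipschitz on $\mathcal Y$, with $F(0)\ge\sigma$ and $F(y_j)\ge\ell_j(x)$ for $j\le k$, then $R^k(x,\cdot)\le F$ on $\mathcal Y$. In particular, $R^k\le S$.*

*Proof.* The function $y\mapsto\sup_{z\in\mathcal Y}\{F(z)-\nu\|y-z\|_1\}$ is a concave $\nu$-Lipschitz extension of $F$ to $\mathbb R^m$. Hence $F$ has a supergradient $\mu$ with $\|\mu\|_\infty\le\nu$ at each $y\in\mathcal Y$. The pair $(\mu,F(y)-y^\top\mu)$ is feasible in (1). □

The *depth* of cut $k$ is $\theta_k-R^{k-1}(x_k,y_k)$. For a Lipschitz convex function on an interval, only $O(\delta^{-1/2})$ successive tangents can have depth $\delta$. Saddle-cuts behave differently. Take $n=0$, $m=1$, $S=0$, $\nu=1$, $\sigma=-1$ and $y_k=k\delta$. Then each of the first $\lfloor1/\delta\rfloor$ exact cuts has depth at least $\delta$.

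Theorem 1 below obtains a better count by also controlling the error of a fixed earlier approximation. We first need a lemma about matrices. Its proof groups indices by the sum of a point and a slope, an idea that goes back to Minty [13] and to [11; 12].

**Lemma 2.** *Let $0<\delta\le M$, and let*
$$\Gamma_{jk}=f_j+h_k-x_j^\top\beta_k+\mu_j^\top y_k,\qquad 1\le j,k\le N,$$
*where $f_j,h_k\in\mathbb R$, $x_j,\beta_k\in[-1,1]^n$ and $\mu_j,y_k\in\mathbb R^m$. Suppose that $\Gamma_{jj}=0$, that $|\Gamma_{jk}|\le M$ for all $j,k$, and that $\Gamma_{jk}\ge\delta$ for $k<j$. Then*
$$N\le C(M/\delta)^{1+m/2}\left(1+\min\{M,1\}/\delta\right)^{n/2}.$$

*Proof.* Consider any matrix $f_j+h_k-a_j^\top z_k$, with $a_j,z_k\in\mathbb R^r$, whose entries are at most $M'$ in absolute value. We claim that it has a representation of the same form in which $|h_k|\le M'$ and $\|a_j\|_\infty,\|z_k\|_\infty\le2\sqrt{M'}$.

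By changing $f$ and $h$, we may assume that $a_1=z_1=0$ and $f_1=0$. Then $h_k$ is an entry of the matrix, and $a_j^\top z_k$ is a signed sum of four entries. Among the $z_k$, choose a basis of their span with maximal volume. By Cramer's rule, every $z_k$ has coordinates in $[-1,1]$ in this basis. Replace $z_k$ by these coordinates, and replace $a_j$ by its inner products with the basis vectors, which lie in $[-4M',4M']$. Rescaling and padding with zeros proves the claim.

If $M\le1$, apply the claim to $\Gamma$, with $r=d$. If $M>1$, apply it to $\Gamma_{jk}+x_j^\top\beta_k$, with $r=m$ and $M'=(n+1)M$, and then append $x_j$ to $a_j$ and $\beta_k$ to $z_k$. In both cases we obtain $\Gamma_{jk}=f_j+h_k-a_j^\top z_k$ with $a_j,z_k\in\mathbb R^d$ and $|h_k|\le CM$. Moreover, $m$ coordinates of these vectors are bounded by $C\sqrt M$, and the other $n$ by $C\sqrt{\min\{M,1\}}$.

The points $a_k+z_k$ can therefore be covered by $C(M/\delta)^{m/2}(1+\min\{M,1\}/\delta)^{n/2}$ cubes of diameter $\sqrt\delta$. Fix a cube, let $w$ be one of the points in it, and put $\eta_k=w^\top z_k-\frac12|z_k|^2-h_k$. Then $|\eta_k|\le CM$. For indices $k<j$ in this cube, write $v=z_j-z_k$. Since $\Gamma_{jk}=\Gamma_{jk}-\Gamma_{jj}=h_k-h_j+a_j^\top v$,
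$$\eta_j-\eta_k=\Gamma_{jk}+(w-a_j-z_j)^\top v+\tfrac12|v|^2\ge\delta-\tfrac12|w-a_j-z_j|^2\ge\delta/2 .$$
Thus each cube holds at most $CM/\delta$ indices. □

Define $\psi(r)=r^{(m-1)/2}$ if $m\ge2$, and $\psi(r)=\log(1+r)$ if $m=1$.

**Theorem 1.** *Let $a\ge0$ be an integer and let $0<\delta\le e$. For any sequence of cuts, the number of indices $k>a$ such that cut $k$ has depth at least $\delta$ and $(S-R^a)(x_k,y_k)\le e$ is at most*
$$C\,(1+1/\delta)^{n/2}\,(e/\delta)^{1+m/2}\left[(1+1/e)^{m/2}+\psi(\nu/e)\right].$$

*Proof.* We divide these indices into classes to which Lemma 2 applies. Each of the indices satisfies
$$R^a(x_k,y_k)\le R^{k-1}(x_k,y_k)\le\theta_k-\delta,\qquad\theta_k\le S(x_k,y_k)\le R^a(x_k,y_k)+e .$$
At $(x_k,y_k)$, choose a supergradient $\mu_k$ of $R^{k-1}$ in $y$, a supergradient $\bar\mu_k$ of $S$ in $y$, and a subgradient $\bar\beta_k$ of $R^a$ in $x$. We can take their $\ell_\infty$-norms to be at most $\nu$, $L$ and $1$, respectively.

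For an ordered pair of indices $(j,k)$, put
$$\begin{aligned}A&=\theta_j+\mu_j^\top(y_k-y_j),&\bar A&=\theta_j+\bar\mu_j^\top(y_k-y_j),\\ D&=\theta_k+\beta_k^\top(x_j-x_k),&\bar D&=\theta_k+\bar\beta_k^\top(x_j-x_k),\end{aligned}$$
and let $\Gamma_{jk}=A-D$. At the mixed point $(x_j,y_k)$ we have
$$D\le S(x_j,y_k)\le\bar A+e,\qquad\bar D-e\le R^a(x_j,y_k)\le R^{j-1}(x_j,y_k)\le A-\delta.\tag{2}$$
If $k<j$, then $D=\ell_k(x_j)\le R^{j-1}(x_j,y_k)$, and so $\Gamma_{jk}\ge\delta$. Also $\Gamma_{jj}=0$. It remains to find classes on which $|\Gamma_{jk}|\le Ce$.

By (2) and $R^a\le S$, the three numbers
$$\alpha_1=\bar A-D+e,\qquad\alpha_2=A-\bar D+e,\qquad\alpha_3=\bar A-\bar D+2e$$
are nonnegative, and $\Gamma_{jk}=\alpha_1+\alpha_2-\alpha_3$. For weights $s_k\in[\frac19,\frac13]$, to be chosen below, define the blended slopes
$$\tilde\mu_k=(1-s_k)\bar\mu_k+s_k\mu_k,\qquad\tilde\beta_k=\tfrac23\bar\beta_k+\tfrac13\beta_k .$$
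Then
$$\begin{aligned}\theta_j+\tilde\mu_j^\top(y_k-y_j)-\theta_k-\tilde\beta_k^\top(x_j-x_k)&=\tfrac13\alpha_1+s_j\alpha_2+(\tfrac23-s_j)\alpha_3-(\tfrac53-s_j)e\\&\ge\tfrac19|\Gamma_{jk}|-2e .\end{aligned}$$
Adding the same inequality for the pair $(k,j)$ gives
$$\tfrac19|\Gamma_{jk}|\le4e+(\tilde\beta_j-\tilde\beta_k)^\top(x_j-x_k)-(\tilde\mu_j-\tilde\mu_k)^\top(y_j-y_k).\tag{3}$$

We now use the freedom in $s_k$ to remove one dimension when $\mu_k$ is large. Let $\lambda_0=4(1+e)$, and let $g(s)=\|(1-s)\bar\mu_k+s\mu_k\|_\infty$.

- If $g(\frac13)\le\lambda_0$, take $s_k=\frac13$ and $\lambda=\lambda_0$. All these indices form one type.
- Otherwise $g(0)\le\frac14g(\frac13)$, and convexity gives $g(\frac19)\le\frac23g(0)+\frac13g(\frac13)\le\frac12g(\frac13)$. Let $\lambda$ be the largest of $\lambda_0,2\lambda_0,4\lambda_0,\dots$ not exceeding $g(\frac13)$, so that $\lambda\le\nu$. By continuity we can choose $s_k\in[\frac19,\frac13]$ with $g(s_k)=\lambda$. Some coordinate of $\tilde\mu_k$ then equals $\pm\lambda$. The type of $k$ consists of $\lambda$, this coordinate and its sign.

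Within a type, the right-hand side of (3) contains $d$ products of the form $(w_j-w_k)(v_j-v_k)$, where $|v_k|\le1$ and $|w_k|\le\lambda'$. Here $\lambda'=1$ for the coordinates of $x$, and $\lambda'=\lambda$ for those of $y$. For types of the second kind, one of the products vanishes.

For each remaining product, split $[-2\lambda',2\lambda']$ into $\lceil2\sqrt{\lambda'/e}\rceil$ intervals of length at most $2\sqrt{\lambda'e}$, and record the interval that contains $\lambda'v_k+w_k$. If $j$ and $k$ have the same interval, then
$$(w_j-w_k)(v_j-v_k)\le\frac{\big(\lambda'(v_j-v_k)+(w_j-w_k)\big)^2}{4\lambda'}\le e .$$
A class consists of the indices with the same type and the same intervals. By (3), $|\Gamma_{jk}|\le9(d+4)e$ on each class. The number of classes is at most
$$C(1+1/e)^{n/2}\Big[(1+1/e)^{m/2}+\sum_{\lambda=2^i\lambda_0\le\nu}(\lambda/e)^{(m-1)/2}\Big],$$
and the sum is at most $C\psi(\nu/e)$. Apply Lemma 2 to each class with $M=9(d+4)e$, and use $(1+1/e)(1+\min\{e,1\}/\delta)\le4(1+1/\delta)$. □

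## 4. The algorithm and its rate of convergence

For $1\le t<T$, let $R_t^k$ be the function (1) formed from the first $k$ cuts of stage $t$, and let $R_T^k=0$. Iteration $k$ of Algorithm 1(b) of [3] consists of the following steps.

- **Forward pass.** Draw a scenario $s_k$ from a fixed sampling law, independently of the past. Along it, solve the stage problems with cost-to-go $R_t^{k-1}$ to obtain states $(x_t^k,y_t^k)$.
- **Backward pass.** For $t=T-1,\dots,1$, solve the problems of stage $t+1$ from $(x_t^k,y_t^k)$ for all outcomes, with cost-to-go $R_{t+1}^k$. Average their values and their dual subgradients. This gives an affine function $\ell_t^k\le(\mathcal B_tR_{t+1}^k)(\cdot,y_t^k)$, with equality at $x_t^k$. Add it as a cut at stage $t$.
- **Lower bound.** Compute $\underline v^k=(\mathcal B_0R_1^k)(x_0,y_0)$.

Ties in the forward pass may be broken by any non-anticipative rule that is fixed before $s_k$ is drawn. The forward pass then follows a policy $\pi^k$ determined by the history $\mathcal F_{k-1}$. Let $\gamma>0$ be the smallest ratio of the sampling probability of a scenario to its true probability. Sampling from the true law gives $\gamma=1$.

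Let $\underline S$ and $\bar S$ be the infimum and supremum of $S_t$ over $\mathcal X_t\times\mathcal Y_t$ and $1\le t<T$. We add two assumptions.

3. Every cut slope has $\ell_\infty$-norm at most $1$, and every $S_t$ is $L$-Lipschitz in $y$, where $L\le1$.
4. The parameters satisfy $\nu>L$ and $\sigma<\underline S$.

Assumption 4 is the requirement of [3], imposed on $\mathcal X_t\times\mathcal Y_t$. With the extreme-point dual solutions used in [3], Assumption 3 only fixes the unit of cost. To see this, note that the multipliers of $\mathcal P_t^\omega$ form a basic solution of a fixed linear system. Its right-hand side consists of the cost vector and a convex combination of zero and the slopes of the next stage. Backward induction therefore bounds all slopes, independently of $k$, $\nu$ and $\sigma$.

Define the *initial error* and the *conditioning constant* by
$$G=1+\bar S-\sigma+m\nu,\qquad\chi=\max\left\{\frac{\rho\nu+\bar L}{\nu-L},\ \frac{G}{\underline S-\sigma}\right\}\ge1 .$$
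The constant $\chi$ stays bounded as $\nu=-\sigma\to\infty$. Lemma 1 and backward induction give $0\le S_t-R_t^k\le G$, and hence $\underline v^k\le v^*$.

As in [10], we measure progress by
$$\Delta_k=J(\pi^k)-\underline v^{k-1},\qquad N_\varepsilon=\#\{k\ge1:\Delta_k>\varepsilon\}.$$
The gap $\Delta_k$ bounds both the suboptimality of the whole policy $\pi^k$ and the error of the lower bound. The count $N_\varepsilon$ refers to the entire infinite run.

The next identity is due to Efroni et al. [14], and was introduced into the analysis of SDDP in [10].

**Lemma 3.** $\Delta_k=\sum_{t=1}^{T-1}\mathbb E_{\pi^k}\big[(\mathcal B_tR_{t+1}^{k-1}-R_t^{k-1})(x_t,y_t)\big]$.

*Proof.* The policy $\pi^k$ solves the approximate stage problems. Hence, for $0\le t<T$, the expected cost of stage $t+1$ equals $\mathbb E_{\pi^k}[(\mathcal B_tR_{t+1}^{k-1})(x_t,y_t)-R_{t+1}^{k-1}(x_{t+1},y_{t+1})]$. Sum over $t$. □

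To apply Theorem 1, we need an earlier approximation that is accurate at later trial points. The following lemma shows that an accurate lower bound forces accuracy, on average, along every nearly optimal policy. The difficulty is that $\mathcal B_tR_{t+1}^k$ need not be $\nu$-Lipschitz in $y$, so the usual inequality $R_t^k\le\mathcal B_tR_{t+1}^k$ is not available.

**Lemma 4.** *For every feasible policy $\pi$, every $k\ge0$ and every $1\le t<T$,*
$$\mathbb E_\pi\big[(S_t-R_t^k)(x_t,y_t)\big]\le J(\pi)-v^*+\chi\,(v^*-\underline v^k).$$

*Proof.* Let $W_t=R_t^k$, and let $W_s=\mathcal B_sW_{s+1}$ for $s<t$. Then $W_s\ge S_s-G$. The value $W_s(x,y)$ is a minimum over plans that assign decisions to the noise histories of stages $s+1,\dots,t$. The set of feasible plans does not depend on $y$. The expected cost of each plan, including the terminal term $R_t^k$, is concave and $(\rho\nu+\bar L)$-Lipschitz in $y$. The same is therefore true of $W_s$.

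Let $\eta=1/\chi$, and define
$$U_s(x,y)=\inf\left\{(1-\eta)S_s(x',y)+\eta W_s(x'',y):\ x',x''\in\mathcal X_s,\ (1-\eta)x'+\eta x''=x\right\}.$$
This function is concave in $y$, with Lipschitz constant at most $L+\eta(\rho\nu+\bar L)\le\nu$. For $s\ge1$, the convexity of $S_s$ in $x$ gives $U_s\ge S_s-\eta G\ge\sigma$.

We show by backward induction that $R_s^k\le U_s$ for $1\le s\le t$. For $s=t$, this follows from the convexity of $R_t^k$ in $x$ and from $R_t^k\le S_t$.

Suppose that $R_{s+1}^k\le U_{s+1}$, and let $x=(1-\eta)x'+\eta x''$. For each outcome, take an optimal decision from $x'$ with cost-to-go $S_{s+1}$, and an optimal decision from $x''$ with cost-to-go $W_{s+1}$. Their combination with weights $1-\eta$ and $\eta$ is feasible from $x$. Evaluating this decision shows that
$$\mathcal B_sR_{s+1}^k\le U_s.\tag{4}$$
If $s\ge1$, every cut $j\le k$ of stage $s$ therefore satisfies
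$$\ell_s^j\le(\mathcal B_sR_{s+1}^j)(\cdot,y_s^j)\le(\mathcal B_sR_{s+1}^k)(\cdot,y_s^j)\le U_s(\cdot,y_s^j),$$
and Lemma 1 gives $R_s^k\le U_s$. This completes the induction.

Taking $s=0$ in (4), we obtain $\underline v^k\le(1-\eta)v^*+\eta W_0(x_0,y_0)$. Following $\pi$ up to stage $t$ gives $W_0(x_0,y_0)\le J(\pi)-\mathbb E_\pi[(S_t-R_t^k)(x_t,y_t)]$. These two inequalities yield the result. □

We can now prove the main upper bound.

**Theorem 2.** *Under Assumptions 1–4, for every $0<\varepsilon\le1$,*
$$\mathbb E N_\varepsilon\le\frac{C\chi^{d/2}\,T^{1+m/2}}{\gamma\,\varepsilon}\int_\varepsilon^{4G}\Big(1+\frac Te\Big)^{n/2}\Big[e^{-m/2}+\psi\Big(\frac Ge\Big)\Big]\,de.\tag{5}$$

*Proof.* Let $I$ denote the integral in (5), let $\tau=1/(18\chi T)$, and let $\delta_t^k$ be the depth of the cut $\ell_t^k$.

We begin with a deterministic estimate. Fix a stage $t$, an index $a\ge0$ and a finite set $\mathcal A$ of iterations after $a$. Put $e_t^k=(S_t-R_t^a)(x_t^k,y_t^k)$, so that $\delta_t^k\le e_t^k\le G$. We claim that
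$$\sum_{k\in\mathcal A}\delta_t^k\le\tau\sum_{k\in\mathcal A}(\varepsilon+2e_t^k)+\Sigma,\qquad\text{where }\Sigma=C\chi^{d/2}T^{m/2}I.\tag{6}$$

Assign to each $k$ the smallest level $e\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $e_t^k\le e$. Then $e\le\varepsilon+2e_t^k$ and $e\le2G$, and we have $\delta_t^k\le\tau e+(\delta_t^k-\tau e)_+$. Integrating the bound of Theorem 1 over $\delta\in[\tau e,e]$ shows that the positive parts at level $e$ sum to at most
$$C\,e\,\tau^{-m/2}\Big(1+\frac1{\tau e}\Big)^{n/2}\Big[e^{-m/2}+\psi\Big(\frac Ge\Big)\Big].$$
Here we used $\nu\le G$ and $\psi(G/e)\ge c$. The integrand in (5) changes by at most a factor $C$ on $[e,2e]$. Summing over the levels therefore proves (6).

Next, fix $\varepsilon'=2^l\varepsilon$ with $l\ge0$, fix an integer $K$, and let
$$\mathcal K=\{k\le K:\varepsilon'<\Delta_k\le2\varepsilon'\}.$$
If $\mathcal K$ is nonempty, let $a+1$ be its first element, so that $v^*-\underline v^a\le\Delta_{a+1}\le2\varepsilon'$. The event $\{k\in\mathcal K\}$ is determined by $\mathcal F_{k-1}$, and on this event so is $a$.

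To correct for the sampling law, we introduce marks $\zeta_k\in\{0,1\}$, used only in the analysis. Given $s_k$ and the past, let $\zeta_k=1$ with probability $\gamma$ times the ratio of the true probability of $s_k$ to its sampling probability. For any function $F$ of the scenario that is determined by $\mathcal F_{k-1}$, the quantity $\mathbb E[\zeta_kF(s_k)\mid\mathcal F_{k-1}]$ is then $\gamma$ times the true expectation of $F$.

Since $R_{t+1}^k\ge R_{t+1}^{k-1}$, we have $\delta_t^k\ge(\mathcal B_tR_{t+1}^{k-1}-R_t^{k-1})(x_t^k,y_t^k)$. On the event $\{k\in\mathcal K\}$, Lemmas 3 and 4 therefore give
$$\mathbb E\Big[\zeta_k\sum_{t=1}^{T-1}\delta_t^k\,\Big|\,\mathcal F_{k-1}\Big]\ge\gamma\varepsilon',\qquad\mathbb E\big[\zeta_k(\varepsilon+2e_t^k)\mid\mathcal F_{k-1}\big]\le\gamma(\varepsilon+4\varepsilon'+4\chi\varepsilon')\le9\gamma\chi\varepsilon'.$$
Apply (6) with $\mathcal A=\{k\in\mathcal K:\zeta_k=1\}$, sum over $t$, and take expectations. This yields
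$$\gamma\varepsilon'\,\mathbb E|\mathcal K|\le9\tau T\chi\,\gamma\varepsilon'\,\mathbb E|\mathcal K|+T\Sigma=\tfrac12\gamma\varepsilon'\,\mathbb E|\mathcal K|+T\Sigma .$$
Hence $\mathbb E|\mathcal K|\le2T\Sigma/(\gamma2^l\varepsilon)$. Let $K\to\infty$ and sum over $l\ge0$. □

**Corollary 1.** *Let Assumptions 1–4 hold, and let $0<\varepsilon\le1$.*

*(a) If $d\ge3$, then $\mathbb EN_\varepsilon\le C\gamma^{-1}T(\chi GT/\varepsilon)^{d/2}$. For $d=2$ this holds with an additional factor $\log(4G/\varepsilon)$.*

*(b) If $d\ge4$, then*
$$\mathbb EN_\varepsilon\le\frac{C\chi^{d/2}}\gamma\left[T^{1+d/2}\Big(\varepsilon^{-d/2}+\varepsilon^{-n/2}\psi(G/\varepsilon)\Big)+T^{1+m/2}\,\frac G\varepsilon\right],$$
*where the last term is multiplied by $\log(4G)$ if $m=3$.*

*(c) Almost surely $\Delta_k\to0$. If extreme-point primal and dual solutions are used, then almost surely $\Delta_k=0$ for all large $k$.*

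*Proof.* For (a), the integrand in (5) is at most $CT^{n/2}(G/e)^{d/2}$ when $e\le4G$.

For (b), use $(1+T/e)^{n/2}\le C(T/e)^{n/2}+C\,\mathbf 1_{\{e\ge1\}}$. Since $d\ge4$, the first part contributes at most $CT^{n/2}\varepsilon\,[\varepsilon^{-d/2}+\varepsilon^{-n/2}\psi(G/\varepsilon)]$ to the integral. The second part contributes at most $CG$ if $m\le2$, at most $CG\log(4G)$ if $m=3$, and at most $CG^{(m-1)/2}$ if $m\ge4$. In the last case it is absorbed by the first part.

For (c), Theorem 2 shows that almost surely $N_{1/i}<\infty$ for every positive integer $i$. With extreme-point solutions, only finitely many distinct cuts occur, by the induction in [3, Lemma 3]. There are then only finitely many distinct policies $\pi^k$, so $\Delta_k$ takes finitely many values. □

Part (c) recovers Theorem 2 of [3] under our assumptions. When $\gamma=1$, the number of noise outcomes does not appear in any of these bounds.

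## 5. Worst-case examples

We now show that the terms in Corollary 1(b) are attained when $m\ge2$, apart from the logarithm for $m=3$. As in [7], we use separated states at which cuts give little information about each other. We also follow how the errors in outdated cuts accumulate over the horizon.

### 5.1. Two families of instances

Let $w_0\le\frac14$ be a small constant, depending only on $d$, to be fixed below. Let $T\ge4$, $\nu\ge2$, $\sigma=-2d\nu$ and $0<\varepsilon\le w_0/128$. For a parameter $p\in(0,1]$, put
$$H=\lfloor T/2\rfloor-1,\qquad\delta=\frac{64\varepsilon}{pH},\qquad Z=\sqrt{2\delta}\,\mathbb Z\cap[-1,1],\qquad f(x)=\max_{z\in Z^n}\big(z^\top x-\tfrac12|z|^2\big).$$

The initial state is zero. Stages 1 and 2, and stage $T$ if $T$ is odd, have no cost and have $B_t=0$. They set $x_t=0$ and, except as stated below, $y_t=0$. The other stages form $H$ consecutive blocks, each consisting of two stages.

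- A *draw stage* has no cost. It forces $x_t$ to a uniformly random point of $Z^n$ and, independently, moves $y_t$ as described below.
- A *payment stage* sets $y_t=y_{t-1}$ and $x_t=0$. Its optimal cost is $F(x_{t-1},y_t)$, where $F(x,y)=f(x)+g(y)-c_0$. The function $g$ is given below, and the constant $c_0$ makes the mean payment zero.

The function $f$ is represented by an epigraph variable bounded above by $n+1$. No other constraints involve the incoming physical state. At a point $x\in Z^n$, the function $f$ has value $\frac12|x|^2$ and gradient $x$.

**Family A.** Take $p=1$ and $\mathcal Y_t=[-1,1]^m$. Each draw stage chooses $y_t$ uniformly from $Z^m$, with $B_t=0$. Let $g(y)=\min_{z\in Z^m}(\frac12|z|^2-z^\top y)$, which is represented by a control in a simplex. On $Z^m$, this function agrees with $\hat g(y)=-\frac12|y|^2$. We call all iterations and states *active*, and call two states *close* if they are equal. Define $\Phi(\xi,y)=\delta\xi$.

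**Family B.** Let $\kappa=\delta/\nu$ and $w=H\kappa$, and take $p$ such that $w\le w_0$. Let $g=\hat g=0$, and let $\mathcal Y_t$ be the Euclidean unit ball. With probability $1-p$, stage 2 sets $y_2=0$. Otherwise it sets $y_2$ to a fixed unit vector times a radius chosen uniformly from
$$1-i\kappa\sqrt{8H},\qquad0\le i<\Lambda:=1+\lfloor\sqrt{H/512}\rfloor .$$
These radii lie in $[1-w/8,1]$. Each draw stage multiplies $y$ by a random orthogonal matrix. Its law is obtained by rounding a Haar-distributed matrix to a finite $\sqrt\kappa$-net of the orthogonal group, in the operator norm.

In this family, iterations and states are *active* if their radius is nonzero. Two active states $(x,y)$ and $(x',y')$ are *close* if $x=x'$, $|y|=|y'|$ and $\big|y/|y|-y'/|y'|\big|<4\sqrt\kappa$. Define $\Phi(\xi,y)=\phi(|y|-1+\kappa\xi)$, where
$$\phi(0)=0,\qquad\phi'(v)=\frac\nu4\Big(2+\max\{-1,\min\{1,v/w\}\}\Big).$$

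In both families, $S_t=F$ after a draw stage and $S_t=0$ otherwise. Thus $v^*=0$ and $|S_t|\le d/2$. Assumptions 1–4 hold with $\mathcal X_t=[-1,1]^n$, $L=1$, $\rho\le\sqrt m$ and $\bar L\le1$. Consequently $G\le C\nu$ and $\chi\le C$.

The function $\Phi$ will bound the error of the approximations from below. For $\xi\in[-H/4,H]$ it has the following properties.

(i) It is convex, increasing and $\delta$-Lipschitz in $\xi$. It is convex and $\nu$-Lipschitz in $y$, and a draw stage does not change its value.

(ii) We have $\Phi(\xi,y)\le0$ if $\xi\le0$. Also $\Phi(\xi,0)\le1$, and in Family B, $\Phi(\xi,0)\le0$.

(iii) We have $\Phi(H/4,y)\ge H\delta/32$ for active $y$.

(iv) The function $\Psi_\xi=\hat g-\Phi(\xi,\cdot)$ is concave, and $\|\nabla\Psi_\xi(y)\|_\infty\le\nu$ at active $y$. If two active states produced by a draw stage are not close, then
$$\tfrac12|x-x'|^2+\big[\Psi_\xi(y)+\nabla\Psi_\xi(y)^\top(y'-y)-\Psi_\xi(y')\big]\ge\delta.\tag{7}$$

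Properties (i)–(iii) follow directly from the definitions. In Family A, the bracket in (7) equals $\frac12|y-y'|^2$, which proves (iv). In Family B, the relevant arguments of $\phi$ lie in $[-w,w]$, and the bracket equals
$$\frac\nu{8w}\big(|y|-|y'|\big)^2+\frac12\,\phi'(|y|-1+\kappa\xi)\,|y'|\,\Big|\frac y{|y|}-\frac{y'}{|y'|}\Big|^2 .$$
The first term is at least $\nu\kappa=\delta$ if the radii differ. Since $\phi'\ge\nu/4$ and $|y'|\ge\frac12$, the second term is at least $\delta$ if the directions differ by $4\sqrt\kappa$ or more. Finally, $\frac12|x-x'|^2\ge\delta$ if $x\ne x'$.

### 5.2. Slow convergence of the lower bound

Divide a run into consecutive *epochs*, numbered $0,1,2,\dots$, and let $j(k)$ be the epoch of iteration $k$. We call the division *admissible* if the following holds for every epoch, every draw stage and every active incoming state: the outcomes that lead to a state close to an active trial point of that stage and epoch have total probability at most $\frac12$.

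**Lemma 5.** *For an admissible division, $\underline v^k\le-2\varepsilon$ whenever $j(k)\le H/4$.*

*Proof.* Consider only iterations with $j(k)\le H/4$. Let $P_r^k(y)=R_t^k(0,y)$, where $t=2+2(H-r)$ is the stage after which $r$ blocks remain. We prove by induction on $r\in\{0,\dots,H\}$ that
$$P_r^k(y)\le-\Phi\big(r/2-j(k),\,y\big)\qquad\text{for all }y\in\mathcal Y_t.\tag{8}$$
For $r=0$, this follows from $P_0^k\le0$ and (ii).

Assume (8) for some $r<H$. Fix $k$, and put $\xi=r/2-j(k)$. Let $D^k$ be the approximation at the draw stage of the block that precedes the last $r$ blocks, and let $(x^i,y^i)$ be its trial points. Its cuts are
$$\ell^i(x)=\tfrac12|x|^2-\tfrac12|x-x^i|^2+\hat g(y^i)-c_0+P_r^i(y^i).$$

Take an active state $(x,y)$ of this stage, and let $\xi'\in\{\xi,\xi+1\}$. In (1), try
$$\mu=\nabla\Psi_{\xi'}(y),\qquad\varphi=\tfrac12|x|^2-c_0+\Psi_{\xi'}(y)-y^\top\mu .$$
The objective value is $F(x,y)-\Phi(\xi',y)$. By concavity and (ii), $\varphi\ge-c_0+\Psi_{\xi'}(0)\ge\sigma$. The slack in the constraint of cut $i\le k$ is
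$$\tfrac12|x-x^i|^2+\big[\Psi_{\xi'}(y)+\mu^\top(y^i-y)-\Psi_{\xi'}(y^i)\big]+\big[-\Phi(\xi',y^i)-P_r^i(y^i)\big].$$

The first two terms are nonnegative. By (8), the last term is nonnegative if $\xi'=\xi$ or if $i$ belongs to an earlier epoch. By (ii) and $P_r^i\le0$, it is also nonnegative if $i$ is inactive. In the remaining case it is at least $-\delta$, and (7) makes the slack nonnegative unless $(x,y)$ is close to $(x^i,y^i)$.

It follows that $D^k(x,y)\le F(x,y)-\Phi(\xi,y)$ at every active state. If the state is not close to an active trial point of the current epoch, then $\xi$ can be replaced by $\xi+1$.

Now consider the cut that iteration $k$ adds to $P_{r+1}$, at the objective-state $\bar y$. Its value is the mean of $D^k$ over the outcomes of the draw stage. If $k$ is active, then admissibility, (i) and $\mathbb EF=0$ bound this value by
$$-\tfrac12\Phi(\xi,\bar y)-\tfrac12\Phi(\xi+1,\bar y)\le-\Phi(\xi+\tfrac12,\bar y).$$
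If $k$ is inactive, the value is at most $0\le-\Phi(\xi+\frac12,0)$. Earlier cuts obey the same bound at their own trial points, since their values of $\xi$ are no smaller. Lemma 1 then gives $P_{r+1}^k\le-\Phi(\xi+\frac12,\cdot)$, which completes the induction.

By (8) and (iii), $P_H^k(y_2)\le-H\delta/32$ for active $y_2$. Otherwise $P_H^k(y_2)\le0$. Every first-stage cut up to iteration $k$ therefore has value at most $-pH\delta/32=-2\varepsilon$. Since $\sigma\le-2\varepsilon$, the result follows. □

**Theorem 3.** *There is $\varepsilon_0>0$, depending only on $d$, with the following property. Let $T\ge4$, $\nu\ge2$ and $0<\varepsilon\le\varepsilon_0$, take $\sigma=-2d\nu$, and sample scenarios from the true law. Each of the following bounds holds for some instance that satisfies Assumptions 1–4 with $\chi\le C$ and $G\le C\nu$, however ties are broken:*

*(a) $\mathbb EN_\varepsilon\ge c\,T^{1+d/2}\varepsilon^{-d/2}$;*

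*(b) $\mathbb EN_\varepsilon\ge c\,T^{1+d/2}\nu^{(m-1)/2}\varepsilon^{-(d-1)/2}$, if $m\ge2$;*

*(c) $\mathbb EN_\varepsilon\ge c\,T^{1+m/2}\nu/\varepsilon$ if $m\ge2$, and $\mathbb EN_\varepsilon\ge c\,T\nu/\varepsilon$ if $m=1$.*

*Proof.* We have $\Delta_k\ge v^*-\underline v^k$. By Lemma 5, $N_\varepsilon$ is therefore at least the total length of the first $\lfloor H/4\rfloor+1$ epochs of any admissible division. Note that $H\ge T/5$ and $|Z|\ge\max\{1,(2\delta)^{-1/2}\}$.

For (a), use Family A. Here $\delta\le\frac12$, so $|Z|\ge3$. Epochs of length $\lfloor|Z|^d/2\rfloor\ge c\,\delta^{-d/2}$ are admissible, and hence $N_\varepsilon\ge cH(H/\varepsilon)^{d/2}$.

For (b) and (c) with $m\ge2$, use Family B. A draw can lead close to a given trial point only if the radii agree. In that case, the probability is at most $|Z|^{-n}$ times the normalized area of a spherical cap of Euclidean radius $5\sqrt\kappa$. It is thus at most
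$$p_0=C|Z|^{-n}\kappa^{(m-1)/2}.$$
Let $h=\lfloor1/(2p_0)\rfloor$. Since $\kappa\le w_0/H$ and $\Lambda\le2\sqrt H$, we can fix $w_0$ so small that $h\ge4\Lambda$. End each epoch as soon as some nonzero radius has been drawn $h$ times within it. This division is admissible.

In $\lfloor\Lambda h/(2p)\rfloor$ iterations, the number of draws of a given nonzero radius has mean and variance at most $h/2$. By Chebyshev's inequality, the probability that some radius is drawn $h$ times is at most $2\Lambda/h\le\frac12$. Each epoch therefore has expected length at least $\Lambda h/(4p)$, and
$$\mathbb EN_\varepsilon\ge\frac cp\,H^{3/2}\,|Z|^n\,(\nu/\delta)^{(m-1)/2}.$$
Taking $p=1$ gives (b). Taking $p=64\varepsilon/(w_0\nu)$, so that $\nu/\delta=H/w_0$, gives (c).

If $m=1$, use the latter value of $p$. The orthogonal matrix is now a uniform random sign, so it is admissible to end an epoch after every active iteration. Each epoch has expected length $1/p$, and hence $\mathbb EN_\varepsilon\ge H/(4p)$. □

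### 5.3. Choosing the Lipschitz parameter

Fix a constant $C_0$, depending only on $d$, that is at least the constant $C$ in Theorem 3. Let $N^*(T,\varepsilon,\nu)$ be the supremum of $\mathbb EN_\varepsilon$ over all instances, values of $\sigma$ and tie-breaking rules that satisfy Assumptions 1–4 with $\gamma=1$, $\chi\le C_0$ and $G\le C_0\nu$.

**Corollary 2.** *Let $d\ge4$, $m\ge2$, $T\ge4$, $\nu\ge2$ and $0<\varepsilon\le\varepsilon_0$. If $m\ne3$, then*
$$N^*(T,\varepsilon,\nu)=\Theta\left(T^{1+d/2}\Big(\varepsilon^{-d/2}+\nu^{(m-1)/2}\varepsilon^{-(d-1)/2}\Big)+T^{1+m/2}\,\frac\nu\varepsilon\right),$$
*with constants depending only on $d$. If $m=3$, the same holds except that the last term of the upper bound carries a factor $\log\nu$. In both cases, $N^*=O(T^{1+d/2}\varepsilon^{-d/2})$ if and only if $\nu=O(\varepsilon^{-1/(m-1)})$.*

*Proof.* Combine Corollary 1(b) with Theorem 3. The ratio of the second term to the first is $(\nu^{m-1}\varepsilon)^{1/2}$. When this ratio is bounded, the last term, including the logarithm if $m=3$, is $O(T^{1+m/2}\varepsilon^{-2})$. Since $d\ge4$, it is then dominated by the first term. □

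The five-reservoir model of [3] has $n=5$ and $m=2$. In these dimensions the worst-case order is
$$T^{9/2}\big(\varepsilon^{-7/2}+\sqrt\nu\,\varepsilon^{-3}\big)+T^2\nu/\varepsilon,$$
whereas the general bound of [10] is of order $(\nu T/\varepsilon)^8$.

Since a moderate overestimate does not change the order, the parameters can be chosen from the target accuracy alone.

**Corollary 3.** *Let $d\ge4$, and let Assumptions 1–3 hold for all parameter values. Run the algorithm with $\nu=-\sigma=\varepsilon^{-1/d}$. If $\varepsilon$ is small enough that $\nu\ge2+\bar L+2\max\{|\underline S|,|\bar S|\}$, then all the lower bounds are valid, and*
$$\mathbb EN_\varepsilon\le C\gamma^{-1}\,T\,(\rho T/\varepsilon)^{d/2}.$$

*Proof.* We have $\nu-L\ge\nu/2$, $\underline S-\sigma\ge\nu/2$ and $G\le(m+2)\nu$. Thus Assumption 4 holds, and $\chi\le C\rho$. With $G\le C\varepsilon^{-1/d}$, every term in the bracket of Corollary 1(b) is at most $CT^{1+d/2}\varepsilon^{-d/2}$. □

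## 6. Conclusions

For bounded problems, we have strengthened the almost sure convergence theorem of [3] to a bound on the expected number of iterations with gap above $\varepsilon$. Under the conditions of Corollary 2, with $m\ne3$, this bound has the correct order in the horizon, the accuracy and the Lipschitz parameter simultaneously. It also gives a precise threshold beyond which a conservative Lipschitz estimate becomes costly.

Some questions remain. For $m=3$ our bounds differ by a logarithm in one term. For $m=1$, and for $d\le3$, we have not determined the exact joint order. We do not know whether the dependence on $\chi$ is necessary. Finally, our examples make the lower bound converge slowly while the policy is already optimal, so the policy alone may converge faster than the gap.
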